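# The Optimal Wasserstein Generalization Bound for Linear Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Wasserstein generalization bound of Wang, Diaz, Santos Filho, and Calmon holds for every metric that makes the loss Lipschitz. We ask how small it can be made at excess risk $\epsilon$ when the metric, hypothesis space, surrogate loss, and algorithm are all free. First, for every spherical model of linear classification, we find the asymptotic optimum, constant included. It is determined by the Wasserstein distance between the posterior and its antipodal image, and it is attained by a classifier built from the Kantorovich potential of that transport problem and Gaussian noise. Second, we settle the distribution-free problem up to constants. For halfspaces in $\mathbb R^d$, making the bound at most $\delta$ takes $\Theta(d^2/(\epsilon\delta^2))$ realizable samples or $\Theta(d^2/(\epsilon^2\delta^2))$ agnostic samples. With margin $\gamma$, the dimension is replaced by $\min\{d,\gamma^{-2}\}$.**

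## I. Introduction

A learning algorithm generalizes when its output depends weakly on its training set. Measuring this dependence by mutual information [1] ignores how close different outputs are to one another. Wang *et al.* [2, Theorem 2] use instead the expected Wasserstein distance between the law of the output and its conditional law given the data. Related transport bounds appear in [3]–[6].

The bound in [2] leaves the metric to the user, and the choice matters. Under the discrete metric, a small bound is essentially the same as replicability [7], which is impossible even for thresholds [8]. Mutual information meets a similar obstacle [9]. A negative result for one metric, however, leaves open that another metric or a richer hypothesis space does much better.

In this work we optimize over all these choices for linear classification. For spherical models, the optimum is a measure of posterior uncertainty divided by the width of the margin that the classifier can afford to blur (Theorem 1). No regularity assumption is needed. Without distributional assumptions, the best bound costs a factor of order $d/\delta^2$ more samples than learning alone (Theorems 2 and 3). For threshold networks the factor is still the input dimension, up to logarithms, although there are many more weights than inputs.

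The closest published results concern replicability. Quadratic lower bounds for agnostic learning appear in [8], [10], and a lower bound with exponent $3/2$ for realizable finite classes appears in [11]. These concern identical outputs and do not extend to general metrics. Indeed, on $d$ shattered points the averaging method of Appendix D needs only $O(d\log d)$ samples at fixed $\epsilon,\delta$. Agreement at one test point fixed in advance has a cost linear in the VC dimension [10], [12]. For margin $\gamma$, Kalavasis *et al.* [13] give a replicable learner using $\tilde O(\gamma^{-4}\epsilon^{-1}\delta^{-2})$ samples. Theorem 3 shows that this is optimal up to logarithms.

Our distribution-free upper bounds combine known ideas: averaging independent runs [10], [13] and uniform convergence for the dual class [14]. The main contributions are the lower bounds and Theorem 1. The lower bounds use a test point that is typical of the distribution but aligned with the estimation error, an idea related to [15], [16].

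## II. Problem Statement and Preliminaries

Let $S$ consist of $n$ independent samples $(X_i,Y_i)$ from a law $\mu$ on $\mathbb R^d\times\{\pm1\}$. A *scheme* consists of a standard Borel hypothesis space, a pseudometric $\rho$ on it, an algorithm $P_{W|S}$, and a non-negative loss satisfying

$$\ell(w,(x,1))+\ell(w,(x,-1))\ge1,\qquad |\ell(w,z)-\ell(w',z)|\le\rho(w,w').$$

The first condition admits the zero-one, ramp, hinge, and base-two logistic losses. The second absorbs the Lipschitz constant into the metric. All objects are assumed measurable.

Write $L_\mu,L_S$ for the population and empirical risks, and $\mathbb W$ for the 1-Wasserstein distance. The bound of [2] is

$$\big|\mathbb E[L_\mu(W)-L_S(W)]\big|\le \mathsf I_\rho(S;W)\triangleq\mathbb E\,\mathbb W(P_W,P_{W|S}). \tag{1}$$

The *excess risk* is $\mathbb EL_\mu(W)$ minus the least classification error in a reference class, which consists of halfspaces unless stated otherwise. The output need not belong to that class.

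Let $\mathrm{clip}$ denote projection onto $[-1,1]$. Every hypothesis has a *score*

$$f_w(x)\triangleq\mathrm{clip}\big(\ell(w,(x,-1))-\ell(w,(x,1))\big).$$

Its error $(1-yf_w(x))/2$ is at most $\ell(w,(x,y))$. The score is 2-Lipschitz in $w$, so for all $x$ simultaneously,

$$\big|\mathbb E[f_W(x)\mid S]-\mathbb Ef_W(x)\big|\le2\,\mathbb W(P_W,P_{W|S}). \tag{2}$$

Conversely, bounded functions can serve as hypotheses, with

$$\ell(f,(x,y))=\tfrac12\big(1-y\,\mathrm{clip}f(x)\big),\qquad \rho(f,f')=\tfrac12\|f-f'\|_\infty. \tag{3}$$

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge3$, with uniform law $\sigma$ and geodesic distance $\psi$. The signed margin of $u$ with respect to $a$ is $t(a,u)\triangleq\pi/2-\psi(a,u)$.

A *spherical model* $(\mu_a)_{a\in\mathbb S}$ is given by a function $q\ge0$ with $q(t)\ge q(-t)$ for $t>0$. Under $\mu_a$, the label $Y$ is uniform, $U$ is independent of $Y$ with $\sigma$-density $q(t(a,\cdot))$, and $X=YU$. The halfspace with normal $a$ is then a Bayes classifier. We let $A\sim\sigma$ be a random parameter, and $\Pi_S$ its posterior given $S\sim\mu_A^{\otimes n}$.

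Let $\lambda$ be the law of $t(a,u)$ for $u\sim\sigma$, and put $dM(t)\triangleq(q(t)-q(-t))\lambda(dt)$ for $t>0$. Given a scheme, let $\bar f_a\triangleq\mathbb Ef_W$ under $\mu_a$. Let $\Phi(t)$ be the mean of $\bar f_a(u)$ over a uniformly random pair $(a,u)$ with margin $t$. The *profile* of the scheme is $F(t)\triangleq(\Phi(t)-\Phi(-t))/2$. The average error of its score is $\frac12-\frac12\int F\,dM$, and the Bayes error corresponds to $F=1$. Hence its excess risk, averaged over $a$, is at least

$$\frac12\int(1-F)\,dM. \tag{4}$$

## III. Optimal Bounds on the Generalization Error

### A. Spherical Models

All our lower bounds come from the following inequality.

**Lemma 1.** *Suppose that a scheme has $\mathsf I_\rho(S;W)\le\delta$ under every $\mu_a$. Let $A'$ be any random parameter such that $(A',S)$ has the same law as $(A,S)$, and put $\Psi\triangleq\psi(A,A')$. Then, for $0<t\le\pi/4$,*

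$$\delta\ge\frac{F(t)}2\,\mathbb E\Big[\frac{\Psi}{\Psi+2t}\Big].$$

*Proof.* Given in Appendix A. □

To exploit the lemma, we want $A'$ far from $A$, that is, $-A'$ close to $A$. Let $\Pi_S^-$ be the image of $\Pi_S$ under $a\mapsto-a$. The largest possible value of $\mathbb E\Psi$ is $2\omega_n$, where

$$\omega_n\triangleq\tfrac12\big(\pi-\mathbb E\,\mathbb W_\psi(\Pi_S,\Pi_S^-)\big).$$

The ramp score $\mathrm{clip}(t(a,\cdot)/\tau)$ has excess error

$$e(\tau)\triangleq\frac12\int_0^\tau(1-t/\tau)\,dM(t).$$

This function is continuous, tends to zero with $\tau$, and is strictly increasing once positive. Define $\tau_\epsilon$ by $e(\tau_\epsilon)=\epsilon$. Finally, let $\mathsf I_n^*(\epsilon)$ be the infimum of $\sup_a\mathsf I_\rho(S;W)$ over all schemes with excess risk at most $\epsilon$ under every $\mu_a$.

**Theorem 1.** *For every spherical model and every $0<\epsilon<e(\pi/4)$,*

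$$\mathsf I_n^*(\epsilon)=(1+o(1))\,\frac{\omega_n}{2\tau_\epsilon}\qquad\text{as }n\to\infty.$$

*Moreover, $R_n/2\le\omega_n\le R_n$, where $R_n\triangleq\inf_{\hat a}\mathbb E\,\psi(A,\hat a(S))$.*

*Proof.* Given in Appendix B. □

Thus (1) is small only when the data locate the parameter to within a small fraction of the margin. In high dimension this is much more than accurate prediction requires, because typical margins are of order $d^{-1/2}$.

**Example 1.** Take $q(t)\propto e^{\kappa\sin t}$ with $\kappa>0$, which gives logistic label noise. Let $\hat a$ be the direction of the sample mean $\bar U$, and put $r=\psi(A,\hat a)$. The posterior density is proportional to $e^{n\kappa\langle a,\bar U\rangle}$, so it is invariant under reflection in the line through $\hat a$. Taking $A'$ to be the reflection of $A$ gives

$$\mathbb E\min\{r,\pi-r\}\le\omega_n\le\mathbb Er.$$

Write $\mathbb EU=ma$. Integration by parts shows that each coordinate of $U$ orthogonal to $a$ has variance $m/\kappa$. Since $r\le\pi\|\bar U-mA\|/m$, the variables $\sqrt n\,r$ are bounded in $L^2$. The central limit theorem now gives

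$$\lim_{n\to\infty}\sqrt n\,\mathsf I_n^*(\epsilon)=\frac{\mathbb E\|G\|}{2\tau_\epsilon\sqrt{\kappa m}},\qquad G\sim\mathcal N(0,\mathbf I_{d-1}).$$

**Example 2.** Take $q=2\,\mathbb I_{t>0}$, which gives uniform inputs and noiseless labels. For small $\epsilon$, we have $\tau_\epsilon=\Theta(\epsilon/\sqrt d)$. The halfspace $\hat a$ has error $\psi(a,\hat a)/\pi$, whose optimal rate is $\Theta(d/n)$ [17], [18]. For all sufficiently large $n$, therefore,

$$\mathsf I_n^*(\epsilon)=\Theta\big(d^{3/2}/(\epsilon n)\big).$$

### B. Distribution-Free Learning

For a bound at finite $n$, we must show that two posterior samples are rarely close. The next lemma is a form of Hardy's inequality. Write $q_a(u)=q(t(a,u))$, and let $\nabla_a$ be the spherical gradient.

**Lemma 2.** *Suppose that $q_a(u)$ is continuously differentiable, and let $I\triangleq\int_{q_a>0}\|\nabla_aq_a\|^2/q_a\,d\sigma$. If $A,A'$ are independent samples from $\Pi_S$, then*

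$$\mathbb E[1/\Psi]\le3+3\sqrt{nI}/d.$$

*Proof.* Given in Appendix C. □

For a family of distributions, let $n(\epsilon,\delta)$ be the least sample size at which some scheme has excess risk at most $\epsilon$ and $\mathsf I_\rho(S;W)\le\delta$ throughout the family. Below, $d\ge5$, $0<\epsilon,\delta\le1/40$, and $c,C$ are positive universal constants.

**Theorem 2.** *Set $\nu=1$ for the family of distributions realizable by the reference class, and $\nu=2$ for the family of all distributions. For halfspaces in $\mathbb R^d$,*

$$n(\epsilon,\delta)=\Theta\Big(\frac{d^2}{\epsilon^\nu\delta^2}\Big).$$

*For threshold networks on $\mathbb R^d$ with one hidden layer of $k$ units,*

$$\frac{c\,kd^2}{\epsilon^\nu\delta^2}\le n(\epsilon,\delta)\le\frac{C\,kd^2\log^2(2k)}{\epsilon^\nu\delta^2}.$$

*Proof.* Given in Appendix D. □

The guarantee that (1) gives on the population risk is $\mathbb EL_S(W)+\mathsf I_\rho(S;W)$. This quantity dominates both the risk and $\mathsf I_\rho$, and it is at most the risk plus $2\mathsf I_\rho$. For realizable halfspaces and $n\ge d^2$, its minimax value is therefore $\Theta((d^2/n)^{1/3})$. The minimax risk itself is $\Theta(d/n)$.

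The upper bounds in Theorem 2 use the metric (3). When a margin replaces the dimension, the Euclidean metric is already optimal.

**Theorem 3.** *Let $0<\gamma\le1/10$. Consider the distributions with $\|X\|\le1$ and $Y\langle a,X\rangle\ge\gamma$ almost surely, for some unit vector $a$. Then*

$$n(\epsilon,\delta)=\Theta\Big(\frac{\min\{d,\gamma^{-2}\}^2}{\epsilon\delta^2}\Big).$$

*If $d\ge\gamma^{-2}$, this is attained by a deterministic algorithm with the hinge loss and the Euclidean metric. It is also attained under the discrete metric up to a factor $O(\log(1/\epsilon))$.*

*Proof.* Given in Appendix D. □

An algorithm is $\delta$-replicable [7] if two runs with a common seed and independent datasets agree with probability at least $1-\delta$. By convexity of total variation, it then has $\mathsf I_\rho\le\delta$ under the discrete metric. For $d\ge\gamma^{-2}$, replicable learning to expected error $\epsilon$ thus requires $\Omega(\gamma^{-4}\epsilon^{-1}\delta^{-2})$ samples, even for improper learners.

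## IV. Conclusions

We determined the best value of the Wasserstein bound (1) for linear classification: to first order in every spherical model, and up to constants without distributional assumptions. A factor $\log^2(2k)$ remains open for networks. Our lower bounds concern conditioning on the whole dataset, as in [2], and do not apply to the single-sample refinements of [4].

## Appendix A: Proof of Lemma 1

Apply one independent Haar orthogonal matrix to $A$, $A'$, and the inputs in $S$. This preserves $\Psi$ and the laws of $(A,S)$ and $(A',S)$. We may thus assume that, given $\Psi=\theta$, the pair $(A,A')$ is uniform among pairs at distance $\theta$.

Let $\Delta\triangleq\|\bar f_A-\bar f_{A'}\|_\infty$. Comparing both functions with the conditional mean score given $S$ and using (2), we get $\mathbb E\Delta\le4\delta$.

Fix $a,a'$ at distance $\theta>0$. Since $d\ge3$, there is a point $u$ with $t(a,u)=s$ and $t(a',u)=s'$ whenever the spherical triangle inequalities hold:

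$$|s-s'|\le\theta\le\pi-|s+s'|. \tag{5}$$

Rotating the triple $(a,a',u)$ at random makes each of $(a,u)$ and $(a',u)$ a uniform pair with its given margin. Hence (5) implies

$$|\Phi(s)-\Phi(s')|\le\mathbb E[\Delta\mid\Psi=\theta].$$

Divide $[-t,t]$ into $j=\lceil2t/\theta\rceil$ equal intervals. The endpoints of each satisfy (5). Indeed, if $j=1$ their sum is zero, and if $j\ge2$ both $\theta$ and $|s+s'|$ are at most $2t\le\pi/2$. Summing over the intervals,

$$2F(t)\le(1+2t/\theta)\,\mathbb E[\Delta\mid\Psi=\theta].$$

Dividing by $1+2t/\theta$ and averaging over $\theta$ proves the lemma.

## Appendix B: Proof of Theorem 1

Constants in this appendix may depend on anything except $n$ and $a$.

*1) The potential.* Kantorovich–Rubinstein duality [19] expresses $\mathbb W(P,Q)$ as the supremum of $\int\varphi\,d(P-Q)$ over 1-Lipschitz functions. Passing to odd parts,

$$\mathbb W_\psi(\Pi_S,\Pi_S^-)=2\max\Big\{\int\varphi\,d\Pi_S:\ \varphi\text{ odd and 1-Lipschitz}\Big\}.$$

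The feasible set is compact, so a maximizer $\varphi$ can be chosen measurably in $S$. Put $h\triangleq\pi/2-\varphi$, which takes values in $[0,\pi]$, and let $b$ minimize $h$. With $H\triangleq h(A)$, we have $\mathbb EH=\omega_n$. For all $a,a'$,

$$\psi(a,a')\le h(a)+h(a'),\qquad \|\varphi-t(a,\cdot)\|_\infty\le h(a). \tag{6}$$

The first inequality is the Lipschitz condition at $a$ and $-a'$. The second follows from $\varphi(u)\ge\varphi(a)-\psi(a,u)$, applied at $u$ and at $-u$.

In particular $\psi(a,b)\le2h(a)$, so $R_n\le2\omega_n$. For any estimator $\hat a$, the function $t(\hat a,\cdot)$ is feasible, so

$$\mathbb E[H\mid S]\le\mathbb E[\psi(A,\hat a)\mid S]. \tag{7}$$

This gives $\omega_n\le R_n$.

*2) Second moments.* We claim that

$$\omega_n\to0\qquad\text{and}\qquad\mathbb EH^2=o(\omega_n). \tag{8}$$

Since $M\ne0$, we have $\mathbb EU=ma$ with $m=\int\sin t\,dM>0$. Let $\hat a$ be the direction of $\bar U$, and put $r=\psi(A,\hat a)$ and $\bar r=\mathbb E[r\mid S]$. By (7) and the Lipschitz property, $h(\hat a)\le2\bar r$, and so $H\le r+2\bar r$.

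Fix $\eta>0$. Hoeffding's inequality gives $\mathbb E(r-\eta)_+=O(e^{-\beta n})$ for some $\beta>0$. By Jensen's inequality the same holds for $\bar r$. Thus $\omega_n\to0$, and

$$\mathbb EH^2\le3\eta\,\omega_n+\pi\,\mathbb E(H-3\eta)_+\le3\eta\,\omega_n+O(e^{-\beta n}).$$

Let $p_a$ be the density of $S$ under $\mu_a$. Averaging (6) over uniform pairs $(a,a')$ at a fixed distance $\theta$ gives

$$2\omega_n\ge\theta\int\min\{p_a,p_{a'}\}\ge\theta\big(1-\mathsf{TV}(\mu_a,\mu_{a'})\big)^n.$$

Rotations act continuously on $L^1(\sigma)$, so this total variation tends to zero with $\theta$. Hence $e^{-\beta n}=o(\omega_n)$. Since $\eta$ is arbitrary, (8) follows.

*3) Converse.* Fix $\tau\in(\tau_\epsilon,\pi/4)$. Choose $t_0>0$ such that $\frac12\int_{t_0}^\tau(1-t/\tau)\,dM>\epsilon$. By (4), every scheme with excess risk at most $\epsilon$ has $F(t)\ge t/\tau$ at some $t\in[t_0,\tau]$.

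Given $S$, draw $(A,-A')$ from an optimal coupling of $\Pi_S$ and $\Pi_S^-$. Then $\mathbb E\Psi=2\omega_n$, and $\mathbb E\Psi^2\le4\,\mathbb EH^2$ by (6). Lemma 1 yields

$$\sup_a\mathsf I_\rho\ge\frac t{2\tau}\,\mathbb E\Big[\frac\Psi{2t}-\frac{\Psi^2}{4t^2}\Big]\ge\frac{\omega_n}{2\tau}-\frac{\mathbb EH^2}{2\tau t_0}.$$

Apply (8), and then let $\tau\downarrow\tau_\epsilon$.

*4) The scheme.* Fix $\tau<\tau_\epsilon$. Mollifying the ramp gives a smooth odd function $F_0$, constant near $\pm\pi/2$, with $|F_0|\le1$ and $|F_0'|\le1/\tau$, such that $g_a\triangleq F_0(t(a,\cdot))$ has excess error below $\epsilon$.

Let $K$ be the integral operator on $\mathbb S$ with kernel proportional to $(1+\langle u,v\rangle)^N$, normalized so that $K1=1$. It contracts the sup norm and commutes with orthogonal maps. Its range lies in the finite-dimensional space $V$ of polynomials of degree at most $N$. Also, $Kg_a\to g_a$ uniformly as $N\to\infty$. Fix $N$ large, and then a nondegenerate centered Gaussian $G$ in $V$ with small covariance, so that $Kg_a+G$ still has expected excess risk below $\epsilon$ under (3).

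Compute $(\varphi,b)$ after applying a Haar orthogonal matrix to the data, and then undo that matrix. The law of $H=h(a)$ under $\mu_a$ is now the same for every $a$. The law of $(\varphi,b)$ is invariant under orthogonal maps fixing $a$.

Let $\pi_b(u)$ be the normalized projection of $u$ onto $b^\perp$. Define

$$\tilde f(u)\triangleq g_b(u)+F_0'(t(b,u))\,\varphi(\pi_b(u)),$$

where the last term is zero near $u=\pm b$. The scheme outputs $W=f+G$, with $f\triangleq K\tilde f$ and $G$ independent, and it uses the loss and metric (3).

*5) Analysis.* The function $g_a(u)$ is smooth on $\mathbb S\times\mathbb S$. Its gradient in $a$ at $b$ is $F_0'(t(b,u))\pi_b(u)$. For unit $v\perp b$, we have $t(a,v)=\langle a,v\rangle+O(\psi(a,b)^3)$. Since $\psi(a,b)\le2H$, Taylor's theorem gives, uniformly in $u$,

$$\tilde f=g_a+\xi+O(H^2),\qquad \xi(u)\triangleq F_0'(t(b,u))\big[\varphi(\pi_b(u))-t(a,\pi_b(u))\big].$$

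By (6), $\|\xi\|_\infty\le H/\tau$.

Next we show that $K\xi$ is nearly centered. Let $Q_bu\triangleq2\langle b,u\rangle b-u$. This reflection preserves $t(b,u)$ and negates $\pi_b(u)$. The bracket defining $\xi$ is odd in $\pi_b(u)$, so $(K\xi)\circ Q_b=-K\xi$. On $V$, the Lipschitz constant is bounded by a multiple of the sup norm. Since $\|Q_a-Q_b\|=O(H)$,

$$\|K\xi+(K\xi)\circ Q_a\|_\infty=O(H^2).$$

The function $\mathbb EK\xi$ is invariant under $Q_a$, because $Q_a$ fixes $a$. Hence $\|\mathbb EK\xi\|_\infty=O(\mathbb EH^2)$. By (8),

$$\mathbb E\|f-\mathbb Ef\|_\infty\le\frac{\omega_n}\tau+o(\omega_n),\qquad \mathbb E\|f-\mathbb Ef\|_\infty^2=o(\omega_n). \tag{9}$$

Let $P^\circ$ be the law of $\mathbb Ef+G$. Coupling through the same $G$ gives

$$\mathbb E\,\mathbb W(P_{W|S},P^\circ)\le\frac{\omega_n}{2\tau}+o(\omega_n).$$

For 1-Lipschitz functions $\zeta$ on $V$, the maps $v\mapsto\mathbb E\zeta(v+G)$ have uniformly bounded Hessians. Expand such a map at $\mathbb Ef$ and evaluate it at $f$. The linear term has mean zero, so duality and (9) give $\mathbb W(P_W,P^\circ)=o(\omega_n)$. By the triangle inequality, $\mathsf I_\rho\le(1+o(1))\,\omega_n/(2\tau)$.

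Finally, $\mathbb E\|f-Kg_a\|_\infty\to0$, so the excess risk is below $\epsilon$ for large $n$. Letting $\tau\uparrow\tau_\epsilon$ completes the proof.

## Appendix C: Proof of Lemma 2

For fixed $a'$, put $r(a)\triangleq\|a-a'\|=2\sin(\psi(a,a')/2)$. On functions of $\psi$, the spherical Laplacian is $\partial_\psi^2+(d-2)\cot\psi\,\partial_\psi$. Therefore $\|\nabla r\|\le1$ and

$$\operatorname{div}\nabla r=\frac{d-2}r-\frac{2d-3}4\,r\ge\frac{d-2}r-d.$$

Condition on $(S,A')$ and integrate by parts against the posterior density, which is proportional to $p_a(S)$. There is no boundary term at $A'$, since $d\ge3$. We obtain

$$(d-2)\,\mathbb E\frac1{r(A)}-d\le\mathbb E\|\nabla_a\log p_A(S)\|\le\sqrt{nI}.$$

The last step uses that the score vector $\nabla_a\log p_a(S)$ is a sum of $n$ independent centered terms. The lemma follows from $r\le\Psi$ and $d-2\ge d/3$.

## Appendix D: Proofs of Theorems 2 and 3

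*1) A hard family.* The proofs of Lemmas 1 and 2 remain valid if $q_a$ has total mass below one and the remaining mass follows a fixed law outside the sphere. Samples from that law are left unrotated and contribute nothing to $\nabla_a\log p_a(S)$.

Take $k$ disjoint copies of the unit sphere of $\mathbb R^p$, $p\ge3$, with parameters $a_1,\dots,a_k$, and one further point $x_0$. Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[1/4,1/2]$, and let

$$Z_p\triangleq\int\chi(\sqrt p\,\langle a,u\rangle)^2\,d\sigma(u).$$

Each $Z_p$ is positive, and $Z_p$ has a positive Gaussian limit, so $c\le Z_p\le1$.

On sphere $j$, generate $(YU,Y)$ with $Y$ uniform and $U$ having sub-probability density

$$q_{a_j}(u)=\frac1k\Big(\frac{\alpha}{Z_p}\,\chi(\sqrt p\,\langle a_j,u\rangle)^2+\eta\Big).$$

Put the remaining mass $1-\alpha-\eta$ on $(x_0,1)$. Here $\alpha=4\epsilon$, with $\eta=0$ in the realizable case and $\eta=1-\alpha$ in the agnostic case. Call the first term of $q_{a_j}$ the signal. Since $\chi^2/(\alpha\chi^2+\eta)\le1/(\alpha+\eta)$ wherever $q_{a_j}>0$, the Fisher information for $a_j$ satisfies

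$$I\le\frac{Cp\,\alpha^2}{k(\alpha+\eta)}. \tag{10}$$

Suppose that the reference class contains a classifier that predicts $\operatorname{sign}\langle a_j,\cdot\rangle$ on sphere $j$, for every $j$, and predicts $1$ at $x_0$. Its error is $\eta/2$. Every score has error $1/2$ on the uniform component. A scheme with excess risk at most $\epsilon$ therefore has error at most $1/4$ on the signal.

Average over independent uniform parameters. There are an index $j$ and fixed values of the other parameters for which the signal error on sphere $j$, averaged over $a_j$, is at most $1/4$. The profile on that sphere then satisfies $F(t)\ge1/2$ at some $0<t\le p^{-1/2}<\pi/4$. Lemma 1, Jensen's inequality, and Lemma 2 give

$$4\delta\ge\frac1{1+2p^{-1/2}\,\mathbb E[1/\Psi]}\ge\frac1{5+6\sqrt{nI/p^3}}.$$

For $\delta\le1/40$, this forces $nI\ge p^3/(48\delta)^2$. By (10),

$$n\ge\frac{c\,kp^2}{\epsilon^\nu\delta^2}. \tag{11}$$

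*2) Lower bounds.* It remains to realize this family in each class. We use $\operatorname{sign}0=1$.

- For halfspaces, take $k=1$, $p=d$, and $x_0=0$.
- For networks, take $p=d-2$ and distinct unit vectors $v_1,\dots,v_k\in\mathbb R^2$. Sphere $j$ consists of the points $(u,v_j)$, and $x_0=(0,v_1)$. For large $B$, the required classifier is the intersection of the $k$ halfspaces $\langle a_j,u\rangle+B(1-\langle v_j,v\rangle)\ge0$.
- For margin $\gamma$, take $k=1$, $\eta=0$, and $p=\min\{d-1,\lfloor1/(32\gamma^2)\rfloor\}\ge3$. Let $x_0$ be a unit vector orthogonal to $\mathbb R^p$. Then $(a_1+x_0)/\sqrt2$ has margin at least $(32p)^{-1/2}\ge\gamma$.

In each case, (11) is the claimed lower bound.

*3) Upper bounds in Theorem 2.* We use three published facts.

- For a binary class of VC dimension $v$, the expected uniform deviation of empirical means over $J$ independent points is at most $C\sqrt{v/J}$ [20].
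- In the realizable case, the majority of three empirical risk minimizers, trained on disjoint samples of size $m$, has expected error at most $Cv/m$ [21].
- Our networks have VC dimension $O(kd\log2k)$ [22].

Treat halfspaces as the case $k=1$. These facts give a base learner with expected excess error at most $\epsilon$ from $O(kd\log(2k)/\epsilon^\nu)$ samples. Its output is a Boolean function of at most $3k$ halfspaces.

Run the base learner on $J$ independent batches, output the average $f$ of the resulting $\pm1$ classifiers, and use (3). The expected risk is unchanged.

As $x$ varies, any $N\ge d$ base classifiers display at most $(3ekN/d)^d$ sign patterns. The evaluation maps $g\mapsto g(x)$ thus form a class of VC dimension $O(d\log2k)$. With $f'$ an independent copy of $f$, the first fact gives

$$\mathsf I_\rho=\tfrac12\mathbb E\|f-f'\|_\infty\le C\sqrt{d\log(2k)/J}.$$

Taking $J=O(d\log(2k)/\delta^2)$ proves Theorem 2. It also proves Theorem 3 when $d<\gamma^{-2}$.

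*4) Upper bounds in Theorem 3.* Start from $w=0$, and pass over $m$ samples with the margin perceptron update $w\leftarrow w+yx$ whenever $y\langle w,x\rangle<1$. After $N$ updates, $\gamma N\le\|w\|\le\sqrt{3N}$. Hence $N\le3/\gamma^2$ and $\|w\|\le3/\gamma$.

An update with hinge loss $l$ increases $\|w-a/\gamma\|^2$ by at most $1-2l$. The cumulative hinge loss is therefore at most $2/\gamma^2$. By convexity, the average of the $m$ iterates used for prediction has expected hinge risk at most $2/(\gamma^2m)$.

Let $W$ be the average of $J$ independent copies of this vector, and let $W'$ be an independent copy of $W$. The risk bound still holds, and the hinge loss is 1-Lipschitz in the Euclidean metric. Moreover,

$$\mathsf I_\rho=\mathbb E\|W-W'\|\le\sqrt{18/(\gamma^2J)}.$$

It suffices to take $m=\lceil2/(\gamma^2\epsilon)\rceil$ and $J=\lceil18/(\gamma^2\delta^2)\rceil$.

For the discrete metric, output $W+sG$ with $G\sim\mathcal N(0,\mathbf I_d)$, and use the zero-one loss. An error requires $y\langle W,x\rangle\le1/2$ or $y\langle sG,x\rangle\le-1/2$. The risk is thus at most $4/(\gamma^2m)+e^{-1/(8s^2)}$. Convexity and the total variation bound for shifted Gaussians give

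$$\mathsf I_\rho\le\frac{\mathbb E\|W-W'\|}{s\sqrt{2\pi}}.$$

Taking $s^{-2}=8\log(2/\epsilon)$, $m=\lceil8/(\gamma^2\epsilon)\rceil$, and $J=\lceil3/(\gamma s\delta)^2\rceil$ completes the proof.
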